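# Sharp Exponential Bounds on the Cumulative Residuals of a Non-monotone Trust Region Method for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a trust region method whose reference value gives weight $\eta$ to the largest of the last $N+1$ merit values and weight $1-\eta$ to the current one. Under standard assumptions and safeguards, the number of successful steps before the first $\varepsilon$-stationary iterate is at most linear in $N$. In contrast, we prove that for $0<\eta<1$ the sum of the squared Kuhn–Tucker residuals over all successful steps grows like $(1-\eta)^{-N}$ in the worst case. For the constraint violations at unrelaxed steps we find the best constant. If the memory grows like $c\ln k$, the largest asymptotic fraction of iterates with residual at least a small $\varepsilon$ is exactly $\max\{0,1-1/(c|\ln(1-\eta)|)\}$. For $\eta=1$ and unit gradient steps, on functions whose Hessian is bounded by a large $L$, the worst-case sum grows by a factor of order $L^{2/3}$ per unit of memory.

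**Keywords:** Non-monotone; Trust Region Methods; Constrained Optimization; Lower Bounds

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x)\quad \text{s.t.}\quad h(x)=0, \tag{1}$$

where $f:R^n\to R$ and $h:R^n\to R^m$ $(m\le n)$ are twice continuously differentiable.

Grippo, Lampariello and Lucidi [2] proposed to compare a trial value with the largest of the last $N+1$ function values. Their rule was carried over to trust region methods in [3] and to problem (1) in [4]. Ahookhosh and Amini [5] replaced the maximum by a convex combination of the maximum, with weight at most $\eta$, and the current value. Wu and Zhou [1] used this reference value for (1). Their conclusions are that the constraint violation tends to zero and that the projected gradient tends to zero along a subsequence.

Quantitative work on non-monotone methods [6,7,8] treats unconstrained problems and bounds the time to the *first* $\varepsilon$-stationary iterate. A quantitative form of a limit theorem must control *all* iterates, for instance through the sum of their squared residuals. For monotone methods one estimate does both. For the maximum rule with gradient-related directions, the argument of Dai [9] controls all iterates, but with a constant exponential in $N$. We know of no earlier result that decides whether such a constant is necessary.

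We show that it is necessary and determine its growth. The upper bounds for Algorithm 1 below use the assumptions of [1] and two standard safeguards described in Section 2. The examples are also runs of the unmodified method of [1], with the memory or the weight extended where stated.

- For $0<\eta<1$, the worst-case sum of squared residuals over successful steps has order $(1-\eta)^{-N}$, although the first $\varepsilon$-stationary iterate needs only $O(N\varepsilon^{-2})$ such steps. For the constraint violations at unrelaxed steps our constant is best possible, even with exact Hessians (Theorems 1 and 2).
- The same growth occurs on convex quadratic problems, for suitable bounded positive definite model matrices (Theorem 3).
- If the memory grows like $c\ln k$, a positive fraction of the iterates can stay a fixed amount away from feasibility exactly when $c|\ln(1-\eta)|>1$. We find the largest such fraction (Theorem 4).
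- Exponential growth persists for unit gradient steps when the Hessian bound $L$ is large. For the rule of [2] its base has order $L^{2/3}$, whereas the gradient growth estimate of [9] alone gives order $L^2$ (Theorem 5).

Section 2 states the algorithm, Section 3 contains the bounds and the examples, and Section 4 closes with some remarks.

## 2. Algorithm

Write $g=\nabla f$ and $A=\nabla h\in R^{n\times m}$, and let

$$\lambda=-(A^TA)^{-1}A^Tg,\qquad P=I-A(A^TA)^{-1}A^T,\qquad \chi=\|h\|+\|Pg\|.$$

Thus $g+A\lambda=Pg$, and $\chi$ is the Kuhn–Tucker residual. A subscript $k$ denotes evaluation at $x_k$.

Let $n_k=-A_k(A_k^TA_k)^{-1}h_k$ and $\alpha_k=\min\{1,\zeta\Delta_k/\|n_k\|\}$, where $\zeta\in(0,1)$ is fixed and $\alpha_k=1$ if $n_k=0$. The trial step $d_k$ solves

$$\min_d\ q_k(d)=(P_kg_k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad \alpha_kh_k+A_k^Td=0,\quad \|d\|\le\Delta_k, \tag{2}$$

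where $B_k$ is symmetric. We call the step *unrelaxed* if $\alpha_k=1$. The merit function is

$$\Phi(x,\sigma)=F(x)+\sigma\|h(x)\|^2,\qquad F=f+\lambda^Th .$$

With $\Phi_k=\Phi(x_k,\sigma_k)$, the reference value is

$$R_k=\eta_k\max_{0\le j\le m(k)}\Phi_{k-j}+(1-\eta_k)\Phi_k, \tag{3}$$

where $0\le\eta_k\le\eta\le1$, $m(0)=0$ and $0\le m(k)\le m(k-1)+1$. Except in Theorem 4 we require $m(k)\le N$, where $N\ge1$. Finally, put

$$V_k=\|h_k\|^2-\|h_k+A_k^Td_k\|^2,\qquad X_k=q_k(d_k)+(\lambda(x_k+d_k)-\lambda_k)^T(h_k+A_k^Td_k),$$

$$Pred_k=\sigma_kV_k-X_k,\qquad \rho_k=\frac{R_k-\Phi(x_k+d_k,\sigma_k)}{Pred_k}.$$

**Algorithm 1**

**Step 1** Choose $x_0$, $B_0$, $0<\Delta_0\le\bar\Delta$, $0<\mu_1\le\mu_2<1$, $0<\gamma_1\le\gamma_2<1<\gamma_3$, $\beta>0$ and $\sigma_{-1}=\sigma>0$. Set $k=0$.

**Step 2** If $\chi_k=0$, stop.

**Step 3** Solve (2). If $\sigma_{k-1}V_k\ge2X_k$, set $\sigma_k=\sigma_{k-1}$. Otherwise set $\sigma_k=\beta+2X_k/V_k$.

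**Step 4** If $\rho_k\ge\mu_1$, call the iteration successful and set $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k$.

**Step 5** Choose

$$\Delta_{k+1}\in\begin{cases}[\min\{\gamma_3\Delta_k,\bar\Delta\},\bar\Delta],&\rho_k\ge\mu_2,\\ [\gamma_2\Delta_k,\Delta_k),&\mu_1\le\rho_k<\mu_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k<\mu_1.\end{cases}$$

**Step 6** Choose $B_{k+1}$, increase $k$ by one and go to Step 2.

If $V_k=0$, then $h_k=0$ and $X_k\le0$. Hence Step 3 is well defined, and it ensures

$$\sigma_k\ge\sigma_{k-1},\qquad Pred_k\ge\tfrac12\sigma_kV_k. \tag{4}$$

We have added two safeguards to the method of [1]. The factor $\alpha_k$, which goes back to Vardi [10], keeps (2) consistent. Step 5 enlarges the radius, up to a cap, when $\rho_k\ge\mu_2$. We also use the customary sign of $\lambda$, which is opposite to the one printed in [1]. All our examples have $\alpha_k=1$ and $\lambda_k=0$, and their radii obey the rule of [1], so these changes do not affect them.

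## 3. Convergence Analysis

We work under the hypotheses of [1].

**Assumptions**

(H1) All iterates and trial points lie in a convex set $\Omega$.

(H2) The functions $f$ and $h$ are $C^2$ near $\Omega$, and $A$ has full column rank on $\Omega$.

(H3) The functions $f$ and $h$, their first and second derivatives, and $(A^TA)^{-1}$ are bounded on $\Omega$.

(H4) The matrices $B_k$ are bounded.

Let $S$ be the set of successful iterations, and put

$$F_{\rm low}=\inf_kF(x_k),\qquad D=\Phi(x_0,\sigma)-F_{\rm low}.$$

The positive constants $C$ and $c_i$ depend only on the bounds in (H3) and (H4) and on the parameters of the algorithm other than $\eta_k$, $\eta$, $m(k)$ and $N$. The value of $C$ may change from line to line.

The first lemma collects estimates of a standard kind; compare [11,12]. We give the proof because the constants must not depend on the memory.

**Lemma 1.** Under the assumptions, $\sigma_k\le C$, $\Delta_k\ge\chi_k/C$ and $Pred_k\ge\chi_k^2/C$ at every iteration.

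**Proof.** Let $v_k=\alpha_kn_k$. The norms $\|n_k\|$ and $\|h_k\|$ are comparable and $V_k\ge\alpha_k\|h_k\|^2$. Hence

$$\|h_k\|\min\{\|h_k\|,\Delta_k\}+\|v_k\|\|h_k\|+\|v_k\|^2\le CV_k .$$

The functions $\lambda$ and $\chi$ are Lipschitz on $\Omega$. The multiplier term in $X_k$ vanishes if $\alpha_k=1$. Otherwise $\|d_k\|\le\|v_k\|/\zeta$, so this term is at most $CV_k$. Also $q_k(v_k)=\frac12v_k^TB_kv_k\le CV_k$. Therefore

$$X_k\le CV_k-T_k,\qquad T_k:=q_k(v_k)-q_k(d_k)\ge0 .$$

This bounds $\sigma_k$, and together with (4) it gives $T_k+V_k\le C\,Pred_k$.

Put $p_k=P_k(g_k+B_kv_k)$. Minimizing $q_k$ from $v_k$ along $-p_k$, over lengths up to $\sqrt{1-\zeta^2}\,\Delta_k$, gives $\|p_k\|\min\{\|p_k\|,\Delta_k\}\le CT_k$. Since $\chi_k\le C\max\{\|p_k\|,\|h_k\|\}$, we obtain

$$\chi_k\min\{\chi_k,\Delta_k\}\le C\,Pred_k. \tag{5}$$

Taylor expansion of $f+\lambda_k^Th$ and of $h$ shows that

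$$|\Phi_k-\Phi(x_k+d_k,\sigma_k)-Pred_k|\le C\|d_k\|^2.$$

As $R_k\ge\Phi_k$, there is $c_1>0$ such that $\rho_k\ge\mu_2$ whenever $\xi_k:=\chi_k/\Delta_k\ge c_1$.

Let $c_2$ be a Lipschitz constant of $\chi$. If $\xi_k<c_1$, then $\xi_{k+1}\le(c_1+c_2)/\gamma_1$. If $\xi_k\ge c_1$, then either $\Delta_{k+1}=\bar\Delta$ or $\xi_{k+1}\le(\xi_k+c_2)/\gamma_3$. By induction,

$$\xi_k\le\max\Big\{\frac{\sup_\Omega\chi}{\Delta_0},\ \frac{c_1+c_2}{\gamma_1},\ \frac{c_2}{\gamma_3-1}\Big\}.$$

This is the second claim, and (5) gives the third. ∎

In particular, for each $\varepsilon>0$ there is an integer $\nu(\varepsilon)$ such that at most $\nu(\varepsilon)$ consecutive iterations are unsuccessful at a point with $\chi\ge\varepsilon$.

Define

$$\Psi_k=\frac{\Phi_k-F_{\rm low}}{\sigma_k},\qquad W_k=\max_{0\le j\le N}\Psi_{k-j},$$

where $\Psi_j=\Psi_0$ for $j<0$, and $\sigma_k=\sigma_{k-1}$ at a terminal index. Let $\delta_k=\mu_1Pred_k/\sigma_k$ for $k\in S$ and $\delta_k=0$ otherwise. By (4) and Lemma 1,

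$$\delta_k\ge\tfrac12\mu_1V_k,\qquad \delta_k\ge c_3\chi_k^2\qquad(k\in S). \tag{6}$$

**Lemma 2.** We have $\Psi_k\ge0$, $\Psi_0\le D/\sigma$, and $\Psi_{k+1}\le\Psi_k$ for $k\notin S$. Whenever $m(k)\le N$,

$$\Psi_{k+1}\le\eta W_k+(1-\eta)\Psi_k-\delta_k. \tag{7}$$

**Proof.** For each iterate $x_j$, the quantity

$$\frac{\Phi(x_j,s)-F_{\rm low}}{s}=\frac{F(x_j)-F_{\rm low}}{s}+\|h_j\|^2$$

is nonnegative and nonincreasing in $s>0$. This proves the first three claims, and (7) for $k\notin S$. For $k\in S$ it gives $\Psi_{k+1}\le(R_k-F_{\rm low})/\sigma_k-\delta_k$. Now use $\eta_k\le\eta$ and $(\Phi_j-F_{\rm low})/\sigma_k\le\Psi_j$ for $j\le k$. ∎

**Lemma 3.** Let $\Psi_k\ge0$ and $\delta_k\ge0$ be any finite or infinite sequences satisfying (7).

(a) We have $(1-\eta)^N\sum_k\delta_k\le\Psi_0$.

(b) The sequence $W_k$ is nonincreasing, and with $\theta=1-\eta$,

$$\Psi_l\le W_j-\theta^{\,l-1-j}\delta_j\qquad(l>j). \tag{8}$$

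(c) If also $\Psi_{k+1}-\Psi_k\le M\delta_k$ for all $k$, where $M>0$, then (8) holds with $\theta=1-\eta+\eta/(M+1)$.

**Proof.** (a) Let $U_k^j=\max\{\Psi_k,\dots,\Psi_{k-j}\}$ for $0\le j\le N$. For $j\ge1$ we have $U_{k+1}^j=\max\{\Psi_{k+1},U_k^{j-1}\}$. So (7) gives

$$U_{k+1}^0\le\eta U_k^N+(1-\eta)U_k^0-\delta_k,\qquad U_{k+1}^j\le\eta U_k^N+(1-\eta)U_k^{j-1}\quad(j\ge1).$$

Take the weights $\omega_0=(1-\eta)^N$ and $\omega_j=\eta(1-\eta)^{N-j}$ for $1\le j\le N$. They sum to one and satisfy

$$(1-\eta)(\omega_0+\omega_1)=\omega_0,\qquad(1-\eta)\omega_{j+1}=\omega_j\quad(1\le j<N),\qquad\omega_N=\eta .$$

Hence $E_k=\sum_j\omega_jU_k^j$ satisfies $E_{k+1}\le E_k-\omega_0\delta_k$. Since $E_0=\Psi_0$ and $E_k\ge0$, the claim follows.

(b) By (7), $\Psi_{k+1}\le W_k$, so $W_{k+1}\le W_k$. Fix $j$ and put $G_l=W_j-\Psi_l\ge0$ for $l\ge j$. Then

$$G_{l+1}\ge(1-\eta)G_l+\delta_l,$$

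which implies (8).

(c) Multiply the last inequality by $M$ and add $G_{l+1}\ge G_l-M\delta_l$. This gives $G_{l+1}\ge\theta G_l$ with the stated $\theta$, and we still have $G_{j+1}\ge\delta_j$. ∎

Our examples have $\eta_k\equiv\eta$ and consist of cycles. In each cycle the merit value falls from a level $H$ and then climbs almost back to $H$ before $H$ leaves the memory. Suppose that a cycle starts at index $k$, and write $\Phi_{k+j}=H-G_j$ with $G_0=0$. As long as $m(k+j)\ge j$, definition (3) gives

$$R_{k+j}-\Phi_{k+j+1}\ge G_{j+1}-(1-\eta)G_j. \tag{9}$$

As in [13], we turn prescribed data into functions by interpolation. Fix a $C^\infty$ function $\vartheta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Take nodes $0=u_0<u_1<\cdots$ without a finite accumulation point, let $t_k=u_{k+1}-u_k$, and let $\ell_k(u)=y_k-s_k(u-u_k)$ with $s_k\ge0$.

The *blend* of the $\ell_k$ is the function $\varphi$ that equals $(1-\vartheta)\ell_k+\vartheta\ell_{k+1}$ on $[u_k,u_{k+1}]$, with $\vartheta$ evaluated at $(u-u_k)/t_k$, and is affine beyond the extreme nodes. It is $C^\infty$ and equals $\ell_k$ near $u_k$. On $[u_k,u_{k+1}]$,

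$$|\varphi''|\le C_0\Big(\frac{|y_{k+1}-y_k|}{t_k^2}+\frac{s_k+s_{k+1}}{t_k}\Big),\qquad C_0=\max|\vartheta''|+2\max|\vartheta'|. \tag{10}$$

In all examples $\Delta_0=\bar\Delta$. We put $\varepsilon_0=\min\{1,\zeta\bar\Delta/4\}$.

**Lemma 4.** Let $0<\varepsilon\le\varepsilon_0$ and $K\le\infty$. Take a bounded sequence of numbers $\Phi_k$ $(k\le K)$, and numbers $e_k\in\{0,\varepsilon\}$ and $\pi_k\in(0,1]$ $(k<K)$. Form $R_k$ by (3). Suppose that all ratios

$$\frac{R_k-\Phi_{k+1}}{\frac12\sigma e_k^2+\pi_k} \tag{11}$$

are at least $\mu_1$, and that no two consecutive ratios are below $\mu_2$.

Then there are a $C^\infty$ problem with $n=2$, $m=1$ and a run of Algorithm 1 with exact Hessians of the Lagrangian such that:

- every step is unrelaxed and successful;
- $\sigma_k=\sigma$, $|h_k|=e_k$, and the merit values are the given $\Phi_k$;
- the run stops at $x_K$ if $K<\infty$;
- the assumptions hold with bounds depending only on $\sigma$, $\bar\Delta$ and $\sup_k|\Phi_k|$.

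**Proof.** Set $\Delta_{k+1}=\bar\Delta$ if (11) is at least $\mu_2$, and $\Delta_{k+1}=\max\{\gamma_2,\frac12\}\bar\Delta$ otherwise. Put

$$t_k=\sqrt{\Delta_k^2-e_k^2}\in[\bar\Delta/4,\bar\Delta],\qquad u_{k+1}=u_k+t_k,\qquad s_k=\pi_k/t_k .$$

If $K<\infty$, put $e_K=s_K=0$. Choose $w_k\in\{0,\varepsilon\}$ with $|w_{k+1}-w_k|=e_k$.

Let $\varphi$ be the blend of the functions $\Phi_k-\sigma e_k^2-s_k(u-u_k)$. Let $\psi_0$ and $\psi_1$ be the blends of the constants $w_k$ and $w_{k+1}$, respectively. Define

$$f(u,w)=\varphi(u)+\tfrac12\sigma(w-\psi_0(u))^2,\qquad h(u,w)=w-\psi_1(u).$$

We have $A^TA\ge1$, and the required bounds hold on $\Omega=[0,\infty)\times[0,1]$. At $x_k=(u_k,w_k)$,

$$g_k=(-s_k,0)^T,\qquad A_k=(0,1)^T,\qquad\lambda_k=0,\qquad h_k=w_k-w_{k+1},$$

and the Hessian of the Lagrangian is $\mathrm{diag}(0,\sigma)$.

Since $e_k\le\zeta\Delta_k$, we have $\alpha_k=1$. The unique solution of (2) is $(t_k,-h_k)^T=x_{k+1}-x_k$. Moreover $V_k=e_k^2$ and $X_k=\frac12\sigma e_k^2-\pi_k$. Thus the penalty parameter is unchanged, $\Phi(x_k,\sigma)=\Phi_k$, and $\rho_k$ equals (11). The chosen radii therefore obey Step 5. ∎

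We now state the upper bounds.

**Theorem 1.** Let the assumptions hold, $m(k)\le N$ and $\eta<1$.

(a) Every run satisfies

$$\sum_{k\in S,\ \alpha_k=1}\|h_k\|^2\le\frac{2D}{\mu_1\sigma(1-\eta)^N},\qquad\sum_{k\in S}\chi_k^2\le\frac{CD}{(1-\eta)^N}. \tag{12}$$

In particular, $\chi_k\to0$ if the run is infinite.

(b) At most $(N+1)(1+CD\varepsilon^{-2})$ successful iterations precede the first iterate with $\chi_k<\varepsilon$.

**Proof.** (a) Combine (6), Lemma 2 and Lemma 3(a), noting that $V_k=\|h_k\|^2$ when $\alpha_k=1$. By Lemma 1, every non-stationary iterate is eventually left by a successful step. Hence $\chi_k\to0$.

(b) We use the standard window argument; compare [6]. Suppose that $\chi_k\ge\varepsilon$ for all $k<K$. If $k\in S$ and $k<K$, induction with Lemma 2 gives $\Psi_l\le W_k-c_3\varepsilon^2$ for $k<l\le K$. Hence $W_{k+N+1}\le W_k-c_3\varepsilon^2$ whenever $k+N+1\le K$. Apply this to every $(N+1)$th successful index. ∎

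The first bound in (12) uses only (3), (4) and the acceptance test. It therefore also holds for the unmodified method of [1], as long as its sub-problems are consistent. It allows at most $2D/(\mu_1\sigma(1-\eta)^N\varepsilon^2)$ successful unrelaxed steps from points with $\|h_k\|\ge\varepsilon$. The next theorem attains this number up to a factor $1-O(\varepsilon^2)$.

**Theorem 2.** Let $\eta_k\equiv\eta\in(0,1)$, $m(k)=\min\{k,N\}$, $0<\varepsilon\le\varepsilon_0$ and $D_0>2\sigma\varepsilon^2$. There are a $C^\infty$ problem in two variables and a run with exact Hessians and $D\le D_0$, in which all steps are unrelaxed and successful, and

$$\#\{k:\|h_k\|=\varepsilon\}=\Big\lfloor\frac{2(D_0-2\sigma\varepsilon^2)}{\mu_1\sigma(1-\eta)^N\varepsilon^2}\Big\rfloor .$$

The bounds in the assumptions depend only on $\sigma$, $\bar\Delta$ and $D_0$. Consequently the constant in the first bound of (12) is best possible, and the second bound has the best possible order in $N$.

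**Proof.** Let $J$ be the displayed integer, let $\delta=\frac12\mu_1\sigma\varepsilon^2$, and take $\pi_k\equiv\pi$ with $\pi>0$ small. We use $J$ cycles of length $N+1$. Set $e_k=\varepsilon$ at the first index of each cycle and $e_k=0$ elsewhere. Define

$$G_0=0,\qquad G_1=\delta+\pi,\qquad G_{j+1}=(1-\eta)G_j+\pi\quad(1\le j\le N),$$

$$\Phi_{i(N+1)+j}=D_0-iG_{N+1}-G_j\qquad(0\le j\le N+1).$$

By (9), the ratio (11) is at least $\mu_1$ at the first index of a cycle and at least $1$ at the others. So Lemma 4 applies with $K=J(N+1)$.

For $j\ge1$ we have $G_j\le(1-\eta)^{j-1}\delta+j\pi$. Hence every iterate satisfies

$$F(x_k)\ge D_0-J(1-\eta)^N\delta-\delta-\sigma\varepsilon^2-(J+1)(N+1)\pi\ge\tfrac12\sigma\varepsilon^2-(J+1)(N+1)\pi .$$

This is nonnegative for small $\pi$. Then $0\le\Phi_k\le D_0$ and $D\le D_0$. Letting $\varepsilon\to0$ proves the last assertion. ∎

Exponential growth does not require an oscillating objective.

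**Theorem 3.** Let $\eta_k\equiv\eta\in(0,1)$, $m(k)=\min\{k,N\}$ and $\kappa=\eta(1-\eta)^N/8$. Consider

$$\min\ \tfrac12(u^2+\kappa\|z\|^2)\quad\text{s.t.}\quad w=0,\qquad(u,z,w)\in R\times R^2\times R .$$

There is a run with $0\prec B_k\preceq3I$ in which all steps are successful and

$$\sum_k\chi_k^2\ge\tfrac14(1-\eta)^{1-N}D>0.$$

**Proof.** All iterates will have $w=0$, so $\Phi=f$ and $\chi=\|g\|$. We omit the coordinate $w$. If $g^Td<0$, the matrix

$$B=\frac{gg^T}{|g^Td|}+I-\frac{dd^T}{\|d\|^2}$$

is positive definite, satisfies $Bd=-g$, and has $\|B\|\le1+\|g\|^2/|g^Td|$. So any descent step with $\|g\|^2\le2|g^Td|$ and $\|d\|\le\bar\Delta$ solves (2) for such a matrix, with $Pred=\frac12|g^Td|$.

Start from $(0,z)$, where $z\ne0$ is so small that the initial level set has diameter at most $\bar\Delta$. A cycle that starts at $(0,z)$ with value $H$ consists of the following $N+1$ steps.

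*Step $j=0$.* Move to $(\sqrt H/2,z/2)$. Here $-g^Td=H$ and $\|g\|^2=2\kappa H$. The new value is $3H/8$, so $\rho\ge1$.

*Step $j=1$.* Move to $(0,z/2)$. Here $-g^Td=H/4$ and $\|g\|^2=(1+2\kappa)H/4$. The new value is $H/4$, so $\rho\ge1$ and $G_2=3H/4$.

*Steps $j=2,\dots,N$.* Put $G_{j+1}=(1-\eta)G_j+\kappa H$. Since $\eta G_j\ge\frac34\eta(1-\eta)^NH\ge\kappa H$, we have $G_{j+1}\le G_j$. From the current point $(0,y)$ move to a point $(0,y')$ with

$$\tfrac12\kappa\|y'\|^2=H-G_{j+1},\qquad y^Ty'=(1-\kappa)\|y\|^2 .$$

Such a $y'\in R^2$ exists because its prescribed norm is at least $\|y\|$. Here $-g^Td=\|g\|^2\le2\kappa H$, so (9) gives $\rho\ge1$.

The radius stays equal to $\bar\Delta$. Each cycle multiplies $H$ by the same factor $1-\tau$, where $0<\tau\le\frac34$ and

$$\tau=G_{N+1}/H\le\tfrac34(1-\eta)^{N-1}+\kappa/\eta\le(1-\eta)^{N-1}.$$

Each cycle contributes at least $H/4$ to $\sum_k\chi_k^2$, and the first value of $H$ equals $D$. Summing the geometric series proves the claim. ∎

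We next let the memory grow. The exponent in Theorem 1 then determines how many iterates can remain far from stationarity.

**Theorem 4.** Let $\eta_k\equiv\eta\in(0,1)$ and $a=|\ln(1-\eta)|$, and suppose that $m(k)/\ln k\to c\in(0,\infty)$.

(a) Under the assumptions, every infinite run satisfies, for every $\varepsilon>0$,

$$\limsup_{K\to\infty}\frac{\#\{k<K:\chi_k\ge\varepsilon\}}{K}\le\max\Big\{0,\,1-\frac1{ac}\Big\}.$$

(b) If $ac>1$ and $0<\varepsilon\le\varepsilon_0$, there are a $C^\infty$ problem and a run with exact Hessians, satisfying the assumptions, for which $\{k:\|h_k\|=\varepsilon\}$ has density $1-1/(ac)$.

**Proof.** (a) Fix $0<\tau<\min\{c,1/a\}$ and let $\nu=\nu(\varepsilon)$. For large $K$ put

$$N=\max_{k\le K}m(k)=(c+o(1))\ln K,\qquad p=\lfloor\tau\ln K\rfloor,$$

so that $\nu<p\le N$. Inequality (7) holds with this $N$ for $k\le K$. Call an index $k\in[N,K-N-1]$ *quiet* if

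$$W_{k-N}-W_{k+N+1}<c_3\varepsilon^2e^{-ap}.$$

The left-hand sides are nonnegative and sum to at most $(2N+1)\Psi_0$. Since $e^{ap}\le K^{a\tau}$ and $a\tau<1$, there are $K-o(K)$ quiet indices.

For each quiet $k$ choose $l\in[k+1,k+N+1]$ with $\Psi_l=W_{k+N+1}$, and let $\mathcal L$ be the set of chosen indices. For $l-p\le j<l$, inequality (8) gives

$$e^{-ap}\delta_j\le W_j-\Psi_l\le W_{k-N}-W_{k+N+1}<c_3\varepsilon^2e^{-ap}.$$

By (6), no such $j$ is a successful iteration with $\chi_j\ge\varepsilon$. By the definition of $\nu$, it follows that $\chi_j<\varepsilon$ for $l-p\le j<l-\nu$.

Let $b_1=\infty$, and let $b_2,b_3,\dots$ be the gaps between consecutive elements of $\mathcal L$. The union of the integer intervals $[l-p,l-\nu)$, $l\in\mathcal L$, has $\sum_i\min\{b_i,p-\nu\}$ elements. The union of the intervals $[l-N-1,l)$ has $\sum_i\min\{b_i,N+1\}$ elements and contains all quiet indices. Comparing the sums term by term gives

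$$\#\{j<K:\chi_j<\varepsilon\}\ge\frac{p-\nu}{N+1}\,(K-o(K))=\Big(\frac\tau c-o(1)\Big)K .$$

Let $\tau$ increase to $\min\{c,1/a\}$.

(b) Starting from a large integer $k_0$, define

$$N_i=\min_{k\ge k_i}m(k),\qquad p_i=\Big\lceil\frac{\ln k_i+2\ln\ln k_i}{a}\Big\rceil,\qquad k_{i+1}=k_i+N_i .$$

If $k_0$ is large enough, then $p_i<N_i$ for all $i$, and $p_i/N_i\to1/(ac)$.

Take $\pi_k=2^{-k}$ and $\Phi_0=0$. For $k<k_0$ put $e_k=0$ and $\Phi_{k+1}=\Phi_k-\pi_k$. In the cycle $[k_i,k_{i+1})$ put $e_k=0$ at the last $p_i$ indices and $e_k=\varepsilon$ at the others. Define $\Phi_{k_i+j}=\Phi_{k_i}-G_j$, where

$$G_0=0,\qquad G_{j+1}=(1-\eta)G_j+\tfrac12\sigma e_{k_i+j}^2+\pi_{k_i+j}\quad(0\le j<N_i).$$

By (9), all ratios (11) are at least $1$. In every cycle $G_j\le\sigma\varepsilon^2/(2\eta)+2$, and

$$0\le\Phi_{k_i}-\Phi_{k_{i+1}}\le\frac{\sigma\varepsilon^2}{2\eta}\cdot\frac1{k_i\ln^2k_i}+\sum_{k_i\le k<k_{i+1}}\pi_k .$$

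The right-hand sides are summable, so $\Phi_k$ is bounded and Lemma 4 applies. Since $N_i=o(k_i)$, the density equals $\lim_i(1-p_i/N_i)=1-1/(ac)$. ∎

The examples so far use model matrices that are not uniformly positive definite. We finally take $B_k=I$ and allow $\eta=1$. With a linear constraint, a feasible starting point and an inactive trust region, a run of successful steps is then a gradient iteration in the free variables:

$$x_{k+1}=x_k-g_k,\qquad f(x_{k+1})\le R_k-\tfrac12\mu_1\|g_k\|^2\qquad(0\le k<K). \tag{13}$$

Here $\Phi=f$, and we take $\eta_k\equiv\eta$ and $m(k)=\min\{k,N\}$. For $\eta=1$ this is also a run of the line search of [2] in which every unit step is accepted.

Let $\Gamma_N(L)$ be the supremum of $D^{-1}\sum_{k<K}\|g_k\|^2$ over all $C^2$ functions with $\|\nabla^2f\|\le L$ and all finite sequences (13) with $K\ge1$ and $g_0\ne0$. For $0<\theta<1<r$ define

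$$\Lambda(\theta,r)=\Big(\frac1{|\ln\theta|}+\frac1{2\ln r}\Big)^{-1}.$$

**Theorem 5.** Let $0<\eta\le1$ and $L\ge4C_0/\eta$. Put

$$r_-=\frac L{2C_0},\qquad\theta_-=1-\eta+\frac1{r_-},\qquad r_+=1+L,\qquad\theta_+=1-\eta+\frac{\eta\mu_1}{L+\mu_1}.$$

Then

$$\frac1{r_-}\,e^{N\Lambda(\theta_-,r_-)}\le\Gamma_N(L)\le\frac{4N+2}{\mu_1\theta_+}\,e^{N\Lambda(\theta_+,r_+)} .$$

As $L\to\infty$, both values of $\Lambda$ tend to $|\ln(1-\eta)|$ if $\eta<1$, and both equal $\frac23\ln L+O(1)$ if $\eta=1$.

**Proof.** For a pair $(\theta,r)$ write $a=|\ln\theta|$, $b=2\ln r$ and $\Lambda=ab/(a+b)$. Split the memory into $N_2=\lceil bN/(a+b)\rceil$ and $N_1=N-N_2$. Then

$$a(N_2-1)\le N\Lambda\le aN_2,\qquad bN_1\le N\Lambda\le b(N_1+1). \tag{14}$$

*Upper bound.* Take $(\theta,r)=(\theta_+,r_+)$, $\Psi_k=f(x_k)-\min_jf(x_j)$ and $\delta_k=\frac12\mu_1\|g_k\|^2$. Then (7) holds and $\Psi_0=D$. The bound on the Hessian gives

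$$\Psi_{k+1}-\Psi_k\le(L/\mu_1)\delta_k,\qquad\delta_{k+1}\le r^2\delta_k .$$

The second inequality is the growth estimate used in [9]. The first gives (8) with the present $\theta$, by Lemma 3(c).

Let $N_1\le k<K-N_2$, and choose $l\in[k-N_1+1,k+N_2+1]$ with $\Psi_l=W_{k+N_2+1}$. There are two cases.

Case 1. If $l>k$, then (8) gives $\Psi_l\le W_k-\theta^{N_2}\delta_k$.

Case 2. If $l\le k$, then $\Psi_l\le W_{l-1}-\delta_{l-1}\le W_{k-N_1}-r^{-2N_1}\delta_k$.

In both cases (14) yields

$$\delta_k\le\theta^{-1}e^{N\Lambda}\,(W_{k-N_1}-W_{k-N_1+N+1}).$$

The differences on the right sum to at most $(N+1)D$. At most $N$ indices $k$ remain, and each has $\delta_k\le D$. Hence $\sum_k\delta_k\le(2N+1)\theta^{-1}e^{N\Lambda}D$, which is the upper bound.

*Lower bound.* Take $(\theta,r)=(\theta_-,r_-)$, so that $r\ge2$ and $\theta<1$. Let $0<\varepsilon\le\varepsilon_0$. Define one cycle by $G_0=0$ and

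$$\begin{aligned}s_j&=r^{\,j-N_1}\varepsilon,& G_{j+1}&=\tfrac12rs_j^2&&(0\le j\le N_1),\\ s_j^2&=\theta^{\,j-N_1-1}\varepsilon^2,& G_{j+1}&=\theta G_j&&(N_1<j\le N).\end{aligned}$$

In the first range $G_j\le s_j^2/(2r)$, and in the second $G_j=\frac12rs_j^2$. So in both ranges

$$G_{j+1}-(1-\eta)G_j\ge\tfrac12s_j^2,\qquad|G_{j+1}-G_j|\le\tfrac12rs_j^2. \tag{15}$$

Repeat the cycle $J\ge e^{N\Lambda}$ times, with values $y_{i(N+1)+j}=-iG_{N+1}-G_j$. Put $K=J(N+1)$ and $s_K=0$. We have $s_{k+1}\le rs_k$ throughout. Between two cycles this follows from $a(N_2-1)\le b(N_1+1)$, which is part of (14).

Let $u_{k+1}=u_k+s_k$, and let $f$ be the blend of the functions $y_k-s_k(u-u_k)$. By (10) and (15),

$$|f''|\le C_0(r/2+1+r)\le2C_0r=L .$$

Since $f'(u_k)=-s_k$, inequalities (9) and (15) show that the nodes satisfy (13). Each cycle contains a gradient of norm $\varepsilon$, so $\sum_k\|g_k\|^2\ge J\varepsilon^2$. On the other hand,

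$$D\le JG_{N+1}+\max_jG_j=\tfrac12r\varepsilon^2(J\theta^{N_2}+1)\le Jr\varepsilon^2e^{-N\Lambda}.$$

This proves the lower bound.

*Behavior as $L\to\infty$.* For both pairs $b=2\ln L+O(1)$. If $\eta<1$, then $a\to|\ln(1-\eta)|$. If $\eta=1$, then $a=\ln L+O(1)$. Substituting in $\Lambda=ab/(a+b)$ completes the proof. ∎

## 4. Conclusions

With two standard safeguards, the convergence statements of [1] strengthen to square summability of the Kuhn–Tucker residuals over successful steps. The bound carries the factor $(1-\eta)^{-N}$. This factor cannot be removed by using exact Hessians, nor by restricting to convex quadratic problems. Exponential growth also persists for unit gradient steps when the Hessian bound is large, and logarithmic memory can already leave a positive fraction of the iterates a fixed amount away from feasibility.

These are worst-case results about whole runs. The examples pass through nearly stationary points, where a large enough stopping tolerance would end them. They separate guarantees for the best iterate, whose cost is at most linear in the memory, from guarantees for the average iterate, whose cost is exponential. We have not determined whether the exponential factor is attained when $B_k$ comes from a particular quasi-Newton update.
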